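# Oversmoothing and the limits of calibration for the Goldenshluger–Lepski rule with Gaussian-type kernels in the Spektor–Lord–Willis problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Goldenshluger–Lepski bandwidth rule is studied for the kernel estimator that unfolds sphere radii from linear sections. The kernel has Fourier transform $\exp(-\omega^m/m)$ with $m$ even, the candidate bandwidths are polynomially small, and the unfolded function is square-integrable with compact support in $(0,1)$. Let $a$ be the limiting ratio of the penalty to the standard deviation of the estimator. If $a^2>2m/3$, the rule asymptotically oversmooths every such function by a factor of at least $(3a^2/2m)^{1/(2m+3)}$, and smooth functions attain this bound. With the Gaussian kernel and the published penalty, the factor always exceeds $1.12$. No calibration makes the rule efficient for all functions. A function is constructed for which, along a sequence of experiment sizes and with probability tending to one, the loss exceeds twice the oracle risk for all penalty constants simultaneously. The critical penalty is identified, and a different rule is shown to attain the oracle risk asymptotically, in probability.

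**MSC 2020 subject classifications:** Primary 62G05, 62G20.

**Keywords and phrases:** Spektor–Lord–Willis problem, Poisson inverse problem, Goldenshluger–Lepski method, bandwidth selection, oracle inequality, minimal penalty.

## 1. Introduction

A straight probe driven through an opaque material with spherical inclusions reveals only the chords that it cuts. Recovering the sizes of the spheres from these chords is the Spektor–Lord–Willis (SLW) problem [10, 13]. Let $f$, supported in $[0,1]$, be the density of the radii multiplied by the intensity of the centres. In the Poisson formulation one observes half-lengths $X_1,\dots,X_N$ whose squares form a Poisson process with intensity $ng$, where $n$ is the size of the experiment and

$$g(u)=\int_{\sqrt u}^1 f(x)\,dx .$$

Spectral and wavelet estimators of $f$ were constructed in [5] and [2]. Ćmiel, Szkutnik and Wojdyła [3] combined the identity $f(x)=-2xg'(x^2)$ with a kernel estimator of $g'$. They proved an oracle inequality and rate adaptivity for a version of the Goldenshluger–Lepski (GL) bandwidth rule. In their simulations with the Gaussian kernel, however, the rule persistently chose bandwidths that were too large. This leaves two questions. Is the oversmoothing a small-sample effect? Could a better penalty constant make the rule as good as the best bandwidth?

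The oracle inequalities for the GL method in [6, 4, 12, 3] are upper bounds and do not answer these questions. The closest lower bound is due to Lacour and Massart [8]. They treat density estimation with a simplified rule, which omits the convolution step and compares squared norms. They find a critical penalty, below which the selected bandwidth collapses to the order of the smallest candidate. In density estimation, leading constant one is attained by cross-validation [14] and by penalized comparison to overfitting [9]; see [7] for derivatives. We know of no earlier result that locates the $L^2$ GL bandwidth above the critical penalty, or that bounds its loss from below uniformly over the penalty constant.

We show that the answer to both questions is no. Throughout, we work under Assumption 1 below: $f\in L^2$ has compact support in $(0,1)$, the kernel has Fourier transform $\exp(-\omega^m/m)$, and the bandwidths form a grid of the kind used in [3]. Let $a$ be the limiting ratio of the penalty to the standard deviation of the estimator. The following statements hold in probability, for fixed $f$.

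1. If $a^2>2m/3$, the ratio of the GL bandwidth to the oracle bandwidth is at least $(3a^2/2m)^{1/(2m+3)}-o(1)$. No smoothness is needed. Equality holds for $f$ in the Sobolev space $H^m$.
2. If $a>1$, the loss is at most $8a^{4m/(2m+3)}+o(1)$ times the oracle risk, and the exponent of $a$ cannot be lowered. If $0<a<1$ and $f\in H^m$, this ratio tends to infinity. For $3/4\le a<1$ the cause is unbounded oversmoothing, in contrast to [8].
3. For one function $f$ and a sequence of experiment sizes, the ratio exceeds $2$ for all penalty constants at once. This covers constants chosen from the data or with knowledge of $f$.

Section 2 describes the rule and approximates its criterion. Section 3 deals with oversmoothing and Section 4 with the critical penalty. Section 5 gives the lower bound for all calibrations, together with a rule that attains the ratio one. Section 6 contains final remarks. The stochastic approximation is proved in Appendix A.

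## 2. The estimator and the selection rule

**Assumption 1.**

(a) *The function $f\ge0$ is square-integrable, is not zero a.e., and vanishes outside a compact subset of $(0,1)$.*

(b) *For an even integer $m\ge2$, the kernel $K$ has Fourier transform $\exp(-\omega^m/m)$.*

(c) *The candidate bandwidths are $\mathcal H=\{1/j: j\in\mathbb N,\ n^\delta\le j\le n^{1/2}\}$, with a fixed $\delta\in(0,1/(2m+3))$.*

The kernel is a Schwartz function of order $m$, and it is Gaussian for $m=2$. Both $K$ and $\mathcal H$ are admitted by [3, Theorem 2].

Let $F$ be the derivative of $u\mapsto g(|u|)$. It is odd, and $F(u)=-f(\sqrt u)/(2\sqrt u)$ for $u>0$. Write $\|\cdot\|_*$ and $\langle\cdot,\cdot\rangle_*$ for the norm and inner product of $L^2([0,1],2\sqrt u\,du)$. With $K_h=h^{-1}K(\cdot/h)$ and $z=h^m$, the estimator of [3] is

$$\hat f_h(x)=-2xY_z(x^2),\qquad Y_z(u)=\frac1n\sum_{i=1}^N\big[(K_h)'(u-X_i^2)+(K_h)'(u+X_i^2)\big],$$

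for $x\in[0,1]$. Its error is $\|\hat f_h-f\|_2=\|Y_z-F\|_*$.

Let $\mathcal Z=\{h^m:h\in\mathcal H\}$, with smallest point $z_-$ and largest point $z_+$. Neighbouring points of $\mathcal Z$ have ratio $1+O(n^{-\delta})$. Convolution of kernels corresponds to addition of the parameters $z$, so the GL rule of [3] reads

$$\hat z\in\arg\min_{z\in\mathcal Z}\{A(z)+\operatorname{pen}(z)\},\qquad A(z)=\max_{z'\in\mathcal Z}\{\hat Q(z,z')-\operatorname{pen}(z')\}_+,\tag{1}$$

where

$$\hat Q(z,z')=\|Y_{z+z'}-Y_{z'}\|_*,\qquad \operatorname{pen}(z)=\frac{\chi\sqrt N}{nh^{3/2}} .$$

In [3], $\chi=(1+\eta)(1+\|K\|_1)\|K'\|_2$ with $\eta>0$. Here $\chi\ge0$ is free.

Let $R(z)=\mathbb E\|Y_z-F\|_*^2$, and let $z_0=h_0^m$ minimize $R$ over $\mathcal Z$. With $\hat h=\hat z^{1/m}$, the inefficiency of the rule is

$$\Lambda_n(\chi)=\|\hat f_{\hat h}-f\|_2^2\big/R(z_0).$$

All results hold for every choice of the minimizers $\hat z$ and $z_0$.

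Put $M_j=\int x^jf(x)\,dx$, so that $\int g=M_2$ and $\int2\sqrt u\,g(u)\,du=4M_3/3$. Define

$$\gamma=\frac3m,\qquad \sigma^2(z)=\frac{4M_3\|K'\|_2^2}{3nz^{\gamma}},\qquad a=\frac{\chi}{\|K'\|_2}\sqrt{\frac{3M_2}{4M_3}},\qquad \theta=\frac{a^2\gamma}2 .$$

Then $\operatorname{pen}(z)=\hat a\sigma(z)$, where $\hat a=a\sqrt{N/(nM_2)}$. Note that either $\gamma=3/2$ or $\gamma\le3/4$, and that $\sigma(z_-)\asymp n^{1/4}$.

We regard $z\mapsto Y_z$ as a curve with velocity $\dot Y_z$, as in the scale-space approach of [1]. Two measures on $(0,\infty)$ describe this curve, one for the signal and one for the noise.

Let $\lambda=\omega^m/m$, and let $L$ be the differential operator with this symbol. Put $F_+=F\mathbb 1_{(0,\infty)}$. Choose a real $v\in C_c^\infty(0,1)$ equal to $(2\sqrt u)^{1/2}$ near the support of $F_+$, and set $U=vLF_+\in H^{-m}$. Define

$$\int\varphi\,d\mu=\frac1{2\pi}\int\frac{\varphi(\lambda)}{\lambda^{2}}|\hat U(\omega)|^2d\omega,\qquad \int\varphi\,d\nu=\frac{2M_3}{3\pi n}\int\varphi(\lambda)\,\omega^2d\omega .$$

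The measure $\mu$ is non-zero, does not depend on $n$, and integrates $\min(1,\lambda^2)$. Moreover, $\int e^{-2z\lambda}d\nu=\sigma^2(z)$.

We abbreviate $k=e^{-z\lambda}$, $k'=e^{-z'\lambda}$, $\sigma=\sigma(z)$ and $\sigma'=\sigma(z')$. We also write $D=z\,\partial/\partial z$ and $D'=z'\,\partial/\partial z'$. Set

$$B^2(z)=\int(1-k)^2d\mu,\qquad G(s)=\int\lambda^2e^{-s\lambda}\,d(\mu+\nu),$$

$$P(z,z')=\int k'^2(1-k)^2d\mu,\qquad W(z,z')=\int k'^2(1-k)^2d\nu,\qquad Q=\sqrt{P+W}.$$

The symbol $DB^2$ means $D(B^2)$. The function $B$ is increasing, whereas $B(z)/z$ and $DB^2(z)/z^2$ are non-increasing. The triangle inequality gives

$$\max\{B(z)-B(z'),\ \sigma'-\sigma\}\le Q(z,z')\le B(z)+\sigma'.\tag{2}$$

**Proposition 1.** *Under Assumption 1 there are $c>0$ and events $\Omega_n$, not depending on $\chi$, with $\mathbb P(\Omega_n)\to1$ and the following properties. Put $\varepsilon=n^{-c}$. On $\Omega_n$, uniformly in $s,t\in[z_-/2,2z_+]$,*

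$$\langle\dot Y_s,\dot Y_t\rangle_*=G(s+t)+O(\varepsilon)\sqrt{G(2s)G(2t)},\tag{3}$$

$$\|Y_s-F\|_*^2=(1+O(\varepsilon))\,[B^2(s)+\sigma^2(s)].\tag{4}$$

*Relation (4) also holds with $R(s)$ on the left, and*

$$DR(s)=(1+O(\varepsilon))\,DB^2(s)-(1+O(\varepsilon))\,\gamma\sigma^2(s).\tag{5}$$

Approximations like (4) are classical [11]. We may also require that, on $\Omega_n$, the quantities $N/n$ and $n^{-1}\sum X_i$ are within $n^{-1/3}$ of their means. From now on we work on $\Omega_n$, where all $o(1)$ terms are bounded by deterministic sequences.

**Lemma 1.** *After decreasing $c$, the following hold uniformly in $z,z',z_1\in[z_-,z_+]$ with $z\le z_1$:*

$$|\hat Q-Q|\le\varepsilon Q,\qquad |D\hat Q-DQ|\le\varepsilon\sqrt{D(Q^2)},\tag{6}$$

$$\hat Q(z_1,z')-\hat Q(z,z')=Q(z_1,z')-Q(z,z')+O(\varepsilon)\,[\sigma(z)+B(z_1)].\tag{7}$$

*Proof.* For $I=[s,t]$, put $Y_I=Y_s-Y_t$ and $\varphi_I=e^{-s\lambda}-e^{-t\lambda}$. Norms and inner products of functions of $\lambda$ are taken in $L^2(\mu+\nu)$.

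For $u\in I$ we have $\varphi_I\ge(u-s)\lambda e^{-u\lambda}$, and hence $\sqrt{G(2u)}\le\|\varphi_I\|/(u-s)$. On the range considered, $n^{-C}\le G\le n^C$ for a constant $C$. Splitting the integral at $u-s=n^{-C}(t-s)$ gives

$$\int_I\sqrt{G(2u)}\,du\le(1+C\log n)\|\varphi_I\|.$$

Integrating (3), we obtain

$$\langle Y_I,Y_J\rangle_*=\langle\varphi_I,\varphi_J\rangle+O(\varepsilon\log^2n)\|\varphi_I\|\|\varphi_J\|.$$

The same holds with $(Y_J,\varphi_J)$ replaced by $(-\dot Y_t,\lambda e^{-t\lambda})$.

Take $I=[z',z'+z]$. This yields (6), because $z\lambda k\le1-k$ implies $\|k'z\lambda k\|^2\le D(Q^2)/2$.

For (7), let $J=[z'+z,z'+z_1]$. The left side equals

$$\frac{\langle Y_J,\,Y_{I\cup J}+Y_I\rangle_*}{\|Y_{I\cup J}\|_*+\|Y_I\|_*},$$

and $\|\varphi_J\|\le\sigma(z)+B(z_1)$. □

We also need one fact about the oracle. Since $R(z_-)\to\infty$ and $R(z_+)=O(1)$, the point $z_0$ has a predecessor in $\mathcal Z$. Between the two there is a point $s_0$ with $DR(s_0)\le0$. By (5),

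$$s_0\le z_0,\qquad s_0/z_0\to1,\qquad DB^2(s_0)\le(1+o(1))\gamma\sigma^2(s_0).\tag{8}$$

As $DB^2(s_0)\ge s_0^2\,DB^2(1)$, it follows that $z_0=O(n^{-m/(2m+3)})$.

## 3. Oversmoothing

For smooth functions the selected bandwidth can be found exactly.

**Theorem 1.** *Let Assumption 1 hold, $f\in H^m$ and $a>1$. With $t=\theta^{1/(2m+3)}$,*

$$\frac{\hat h}{h_0}\to t,\qquad \Lambda_n(\chi)\to\frac{3t^{2m}+2m\,t^{-3}}{2m+3}\qquad\text{in probability.}$$

*Proof.* Here $\beta^2=\int\lambda^2d\mu$ is finite and positive. By dominated convergence, both $B(z)$ and $\sqrt{P(z,z_+)}$ equal $(1+o(1))\beta z$, uniformly in $z\le z_+$.

Since $a>1$, relations (2) and (6) give $A(z)\le(1+\varepsilon)B(z)$. The choice $z'=z_+$ gives $A(z)\ge(1-o(1))\beta z-\hat a\sigma(z_+)$, and $\sigma(z_+)=o(n^{-m/(2m+3)})$. Hence, uniformly on $\mathcal Z$,

$$A(z)+\hat a\sigma=(1+o(1))(\beta z+a\sigma),\qquad R(z)=(1+o(1))(\beta^2z^2+\sigma^2).$$

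The two main terms are minimal where $\beta^2z^2=a^2\gamma^2\sigma^2/4$ and $\beta^2z^2=\gamma\sigma^2/2$, respectively. Thus $(\hat z/z_0)^{2+\gamma}\to\theta$. The second assertion follows from (4). □

For rough functions $A(z)$ need not approximate the bias, and neither the criterion nor the risk need have a limiting shape. Nevertheless, smooth functions are the ones that the rule oversmooths least.

**Theorem 2.** *Let Assumption 1 hold and $\theta>1$. For every $t<\theta^{1/(2m+3)}$,*

$$\mathbb P(\hat h\ge t\,h_0)\to1 .$$

The proof rests on the following inequality. It says that $A$ can grow fast only where the bias does.

**Lemma 2.** *Let $\theta>1$ and $\tau(z)=\hat a\gamma\sigma(z)/2$, and fix $C>0$. Uniformly for almost every $z\in[z_-,Cn^{-m/(2m+3)}]$,*

$$4\tau\,DA\le(1+o(1))\,(DB^2+2\tau^2).\tag{9}$$

*Proof.* We first bound the noise terms. We have

$$DW=\int k'^2\,2z\lambda k(1-k)\,d\nu,\qquad -D'W=\int2z'\lambda\,k'^2(1-k)^2d\nu .$$

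Therefore

$$DW\le\tfrac2e\,\sigma'^2,\qquad DW=O(\sigma^2),\qquad -D'W\le\gamma\sigma'^2,\qquad DW\le\sigma\sigma'.\tag{10}$$

Only the last bound needs comment. By the Cauchy–Schwarz inequality,

$$\frac{(DW)^2}{\sigma^2\sigma'^2}\le2^{-\gamma}\gamma(\gamma+1)\big[1-2(2/3)^{\gamma+2}+2^{-\gamma-2}\big].$$

For $\gamma=3/2$ the right side is below $0.81$. For $\gamma\le3/4$ it is at most $2^{-\gamma}\gamma(\gamma+1)<0.79$.

The function $A$ is a maximum of finitely many smooth functions. Where it is differentiable, either $DA=0$, and (9) is trivial, or $DA=D\hat Q(z,z')$ for a maximizer $z'\in\mathcal Z$ with $\hat Q\ge\hat a\sigma'$. In the latter case $Q\ge(1-\varepsilon)\hat a\sigma'$.

We have $DP\le DB^2$, so $D(Q^2)\le DB^2+O(\sigma^2)$. By (6), it therefore suffices to prove (9) with $DQ$ in place of $DA$. We may assume that $\hat a^2\gamma\ge2$.

*Case 1: $Q\ge2\tau$.* By (10),

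$$4\tau DQ=\frac{2\tau(DP+DW)}{Q}\le DB^2+\frac{2\tau\sigma}{(1-\varepsilon)\hat a}\le DB^2+\frac{2\tau^2}{1-\varepsilon}.$$

*Case 2: $Q<2\tau$.* The inequality $z\lambda k\le1-k$ gives $0\le DQ\le Q$. Consequently,

$$4\tau DQ\le2(DQ)^2+2\tau^2\le DP+DW+2\tau^2 .$$

If $\sigma'\le\sigma/\log n$, then $DW=o(\sigma^2)$ and (9) follows. Suppose that $\sigma'>\sigma/\log n$. We show that then $DP+DW\le DB^2$.

In this case $z'=o(z_+)$, so there is $z''\in\mathcal Z$ with $z''/z'-1\sim1/\log n$. Since $z'$ is a maximizer, (6) gives

$$Q(z,z')-Q(z,z'')\ge\hat a[\sigma'-\sigma(z'')]-2\varepsilon Q(z,z').$$

The last term is $o(\sigma'/\log n)$, because $Q<2\tau=O(\sigma'\log n)$. The function $Q$ is convex in $z'$, so $-D'Q\ge(1-o(1))\hat a\gamma\sigma'/2$. Multiplying by $2Q$ and using (10), we get

$$-D'P\ge\big[(1-o(1))\hat a^2\gamma-\gamma\big]\sigma'^2\ge(\tfrac12-o(1))\,\sigma'^2.\tag{11}$$

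Next, $Q<2\tau$ implies $(1-\varepsilon)\sigma'<\gamma\sigma$. This forces $2z'\ge z$; for $\gamma=3/2$, use $(2/3)^{4/3}>1/2$. The function $\phi(x)=x/(e^x-1)$ is decreasing, and therefore

$$\begin{aligned}DB^2-DP&=2\int(1-k'^2)(1-k)^2\phi(z\lambda)\,d\mu\\&\ge2\int(1-k'^2)(1-k)^2\phi(2z'\lambda)\,d\mu=-2D'P .\end{aligned}$$

By (11) and (10), $DB^2-DP\ge(1-o(1))\sigma'^2\ge DW$ for large $n$. □

*Proof of Theorem 2.* We may assume that $\hat z\le\theta z_0$, since otherwise there is nothing to prove. Let $z\in\mathcal Z$ satisfy $\hat z<z\le2\theta z_0$.

Let $\bar\tau(s)$ be the value of $\tau$ at the largest grid point not exceeding $s$. It is a positive, non-increasing step function, and $\tau\le\bar\tau\le(1+o(1))\tau$. The criterion $A+\hat a\sigma$ is minimal on the grid at $\hat z$, and $D(\hat a\sigma)=-\tau$. Summation by parts therefore gives

$$\int_{\hat z}^z\bar\tau\,(DA-\tau)\,\frac{ds}s\ge0 .$$

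By Lemma 2,

$$4\int_{\hat z}^z\tau^2\,\frac{ds}s\le(1+o(1))\int_{\hat z}^z(DB^2+2\tau^2)\,\frac{ds}s .$$

Since $2\tau^2=(\theta+o(1))\gamma\sigma^2$, this means that

$$\int_{\hat z}^zDB^2\,\frac{ds}s\ge(\theta-o(1))\int_{\hat z}^z\gamma\sigma^2\,\frac{ds}s .\tag{12}$$

As $\theta>1$, relations (12) and (5) give $R(z)>R(\hat z)$. Hence $z_0\le\hat z$.

Now apply (12) with $z$ the successor of $\hat z$ in $\mathcal Z$. It yields a point $s\ge\hat z$ with $s/\hat z\to1$ and $DB^2(s)\ge(\theta-o(1))\gamma\sigma^2(s)$. We have $s\ge s_0$, and $DB^2(z)/z^2$ is non-increasing. Comparison with (8) shows that $(s/s_0)^{2+\gamma}\ge\theta-o(1)$. Finally, $m(2+\gamma)=2m+3$. □

**Corollary 1.** *Let Assumption 1 hold with the Gaussian kernel, and let $\chi$ be the constant of [3], with any $\eta>0$. Then*

$$\theta=\frac94(1+\eta)^2\frac{M_2}{M_3}>\frac94\qquad\text{and}\qquad\mathbb P(\hat h>1.12\,h_0)\to1 .$$

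*Proof.* Here $\|K\|_1=1$, $M_3<M_2$ and $(9/4)^{1/7}>1.12$. □

If all radii are at most $r$, then $M_2/M_3\ge1/r$. With the constant of [3], the limit of $\Lambda_n$ in Theorem 1 is therefore unbounded over smooth $f$. This is compatible with [3, Proposition 2], where the comparison is with an upper bound for the variance.

## 4. The oracle inequality and the critical penalty

We first record a necessary condition for a bandwidth to be selected. Suppose that $\hat a>0$, that $z$ is a minimizer in (1), and that $z_1\in\mathcal Z$ exceeds $z$. Put $\Delta=\hat a[\sigma(z)-\sigma(z_1)]$. Then $A(z_1)\ge A(z)+\Delta>0$. Hence a point $z'$ attaining the maximum in $A(z_1)$ satisfies

$$\hat Q(z_1,z')\ge\hat a\sigma'+\Delta,\qquad \hat Q(z_1,z')-\hat Q(z,z')\ge\Delta.\tag{13}$$

The contribution of the noise to $Q^2(z_1,z')-Q^2(z,z')$ is at most

$$T=\sigma'^2-W(z,z')=2\sigma^2(z'+z/2)-\sigma^2(z'+z).$$

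**Lemma 3.** *We have $T\le6\sigma^2$ and $T\le1.2\,\sigma\sigma'$. If $\gamma=3/2$, then $T\le0.9\,\sigma\sigma'$.*

*Proof.* The first bound follows from $2^{1+\gamma}<6$. With $y=z'/z$, we have $T/(\sigma\sigma')=2p-q$, where

$$p=\Big(\frac{\sqrt y}{y+1/2}\Big)^\gamma\le2^{-\gamma/2},\qquad q=\Big(\frac{\sqrt y}{y+1}\Big)^\gamma .$$

The function $\sqrt y(y+1)/(y+1/2)^2$ is maximal at $y=(\sqrt{17}-3)/4$, where it is below $1.12$. Thus $p^2/q\le1.12^{3/2}<1.2$, and $2p-q\le2p-p^2/1.2$. The last expression increases on $[0,1]$. It is below $1.2$ at $p=1$ and below $0.9$ at $p=2^{-3/4}$. □

**Theorem 3.** *Let Assumption 1 hold.*

(i) *If $a>1$, then $\Lambda_n(\chi)\le8a^{4m/(2m+3)}+o_{\mathbb P}(1)$.*

(ii) *If $0<a<1$ and $f\in H^m$, then $\Lambda_n(\chi)\to\infty$ in probability. If in addition $a\ge3/4$, then $\hat h/h_0\to\infty$ in probability.*

*Proof.* (i) By (2) and (6), every $z\in\mathcal Z$ satisfies

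$$A(z)\le(1+\varepsilon)B(z),\qquad A(\hat z)\ge(1-\varepsilon)[B(\hat z)-B(z)]-\hat a\sigma(z).$$

The definition of $\hat z$ then gives

$$B(\hat z)+\sigma(\hat z)\le(2+o(1))[B(z)+a\sigma(z)].$$

Take $z\sim a^{2/(2+\gamma)}z_0$. Since $B(z)/z$ is non-increasing, the right side is at most $(2+o(1))a^{2/(2+\gamma)}[B(z_0)+\sigma(z_0)]$. Square this and use Proposition 1.

(ii) As in the proof of Theorem 1, $B(z)\sim\beta z$ and $z_0\asymp n^{-m/(2m+3)}$. We apply (13) with $z=\hat z$ and some $z_1\asymp z_0$. Write $Q_1=Q(z_1,z')$ and $Q=Q(z,z')$.

By (2) and (6), $A(z_1)\ge(1-a-o(1))\sigma(z_-)$. Using (2) again, we conclude that $\sigma'\asymp\sigma(z_-)\to\infty$ and $Q_1\sim\sigma'$.

Suppose that $\hat z\asymp z_0$ along some sequence of outcomes in $\Omega_n$, and take $z_1\sim2\hat z$. Lemma 3 gives

$$Q_1-Q\le\frac{B^2(z_1)+6\sigma^2}{Q_1}=o(\sigma).$$

This contradicts (7) and (13), because $\Delta\asymp\sigma$. Hence $|\log(\hat z/z_0)|\to\infty$, and (4) yields $\Lambda_n\to\infty$.

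Next suppose that $\hat z/z_0\to0$ along a sequence of outcomes, and take $z_1=z_0$. Then $B(z_1)+\sigma(z_1)=o(\sigma)$. By (7) and (13),

$$a\sigma\le(1-a+o(1))\sigma',\qquad Q_1-Q\ge(a-o(1))\sigma .$$

Consequently $Q_1^2-Q^2\ge(a(1+a)-o(1))\sigma\sigma'$. By Lemma 3, the left side is at most $(1.2+o(1))\sigma\sigma'$. This is impossible for $a\ge3/4$. □

## 5. A lower bound for every calibration

By Theorem 1, the choice $a^2=2m/3$ makes the rule asymptotically efficient for $f\in H^m$. With one derivative fewer, no choice works for all $f$.

**Theorem 4.** *Let Assumptions 1(b) and 1(c) hold. There is $f\in C^{m-1}(\mathbb R)$ satisfying Assumption 1(a) with the following properties.*

(i) *Along a sequence of experiment sizes,*

$$\mathbb P\Big(\inf_{\chi\ge0}\Lambda_n(\chi)>2\Big)\to1 .$$

(ii) *For every fixed $\chi$ with $a>1$, there is a sequence of experiment sizes along which*

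$$\mathbb P\big(\Lambda_n(\chi)>1.6\,a^{4m/(2m+3)}\big)\to1 .$$

Such a function belongs to a class $\mathcal F_{m-1,C}$ of [3]. It carries oscillations that are worth estimating, but the rule either ignores them or overfits. The next lemma, in which $S$ is the energy of one oscillation, contains the relevant computation. Put

$$b=\gamma/2,\qquad c_b=\max_{y>0}\,y^be^{-2y}=\Big(\frac b{2e}\Big)^b .$$

**Lemma 4.** *Let $a\ge1$, $0<S\le2a^2/c_b$ and $\sigma(z)=z^{-b}$. For $z,z'>0$ define $Q_1,Q\ge0$ by*

$$Q_1^2=Se^{-2z'}+\sigma'^2,\qquad Q^2=Se^{-2z'}(1-e^{-z})^2+\sigma'^2-T .$$

*The inequalities $Q_1\ge a(\sigma+\sigma')$ and $Q_1-Q\ge a\sigma$ cannot both hold. Moreover, for $S=2a^2/c_b$,*

$$\frac{S}{\inf_{z>0}\{S(1-e^{-z})^2+z^{-\gamma}\}}>\max\{2,\ 1.6\,a^{4/(2+\gamma)}\}.\tag{14}$$

*Proof.* Suppose that both inequalities hold, and put $J(z)=2e^{-z}-e^{-2z}$. The first one gives

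$$Se^{-2z'}\ge a^2(\sigma^2+2\sigma\sigma').$$

Together they give

$$Se^{-2z'}J(z)+T=Q_1^2-Q^2\ge a\sigma(2Q_1-a\sigma)\ge a^2(\sigma^2+2\sigma\sigma').$$

Let $\vartheta=z'^be^{-2z'}/c_b$. Then $\vartheta\le1$ and $z'^b\ge c_b\vartheta$. Divide both displays by $a^2\vartheta\sigma\sigma'$ and use Lemma 3. This gives

$$2z^b\ge2+c_bz^{-b},\qquad 2z^bJ(z)\ge d+c_bz^{-b},\tag{15}$$

with $d=1.1$ if $b=3/4$, and $d=0.8$ if $b\le3/8$. In particular $z>1$.

The function $z^bJ(z)$ decreases on $[1,\infty)$. Indeed, its logarithmic derivative is $b/z-2(1-e^{-z})/(2-e^{-z})$, which is at most $0.75-0.77$ there.

Let $b=3/4$, so that $c_b>0.22$. For $1\le z\le2$, the left side of the second inequality in (15) is below $1.21$ and the right side is above $1.23$. For $z\ge2$, the left side is below $0.85$. Both cases are impossible.

Let $b\le3/8$, so that $c_b\ge c_{3/8}>0.36$. The first inequality in (15) gives $z^b>1.15$, whence $z>1.45$. The second implies

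$$2z^{3/8}J(z)\ge0.8+0.36z^{-3/8}.$$

For $1.45\le z\le2$, the left side is below $0.96$ and the right side is above $1.07$. For $z\ge2$, the left side is below $0.66$. This proves the first assertion.

For (14), put $y=\sqrt{b/2}$ and note that $y(1+y)<1$. Take $a=1$ and $z=y$, and use $1-e^{-y}\le y/(1+y/2)$. The reciprocal of the ratio in (14) is at most

$$(1-e^{-y})^2+\frac{e^{-b}}2<\frac12\Big[\frac b{1+y}+1-b+\frac{b^2}2\Big]=\frac12\Big[1-b\Big(\frac y{1+y}-y^2\Big)\Big]<\frac12 .$$

The ratio is non-decreasing in $S$, so it exceeds $2$ for all $a\ge1$. Finally, take $z=ya^{-2/(2+\gamma)}$ and use $1-e^{-z}\le z$. The ratio is then at least $2a^{4/(2+\gamma)}/(b+e^{-b})$, and $b+e^{-b}<1.25$. □

*Proof of Theorem 4. Construction.* Take a non-zero $\zeta\in C_c^\infty(0,1)$ with $\zeta\ge0$. Put $\omega_1=4$, $\omega_{j+1}=e^{\omega_j}$ and $\alpha_j=\omega_j^{1/2-m}$. Define

$$F_+(u)=-\zeta(u)\Big[1+\sum_{j\ge1}\alpha_j\cos\omega_ju\Big],\qquad f(x)=-2xF_+(x^2)\mathbb 1_{(0,1)}(x).$$

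Since $\sum\alpha_j<1$ and $\sum\alpha_j\omega_j^{m-1}<\infty$, the function $f$ is non-negative and belongs to $C^{m-1}$.

Let $\lambda_j=\omega_j^m/m$. Given $S>0$, choose $n=n_j$ so that

$$\alpha_j^2\|v\zeta\|_2^2/2\sim S\sigma^2(1/\lambda_j).$$

Then $n\asymp\omega_j^{2m+2}$. Let $z_1\in\mathcal Z$ satisfy $z_1\sim n^{-m/(2m+3)}$. We have $z_-\lambda_j\to0$ and $z_1\lambda_j\to\infty$.

The quantity $\sqrt{P(z,z')}$ is a seminorm of $F_+$. For $z\le1$ it is at most $z\|vLF_+\|_2$, and also at most $C\|F_+\|_2$. For $z\le z_1$ we bound the parts of $F_+$ separately.

- By the first bound, the terms preceding the $j$th, including $\zeta$ itself, contribute $O(z_1\sqrt{\log n})=o(\alpha_j)$.
- By the second bound, the later terms contribute $O(\alpha_{j+1})=o(\alpha_j)$.
- The Fourier transform of $vL(\zeta\cos\omega_ju)$ is $\frac12\lambda_j[\widehat{v\zeta}(\omega-\omega_j)+\widehat{v\zeta}(\omega+\omega_j)]$, plus terms of order $\lambda_j/\omega_j$ that decay rapidly away from $\pm\omega_j$. Frequencies farther than $\sqrt{\omega_j}$ from $\pm\omega_j$ therefore contribute less than any power of $1/\omega_j$. At the remaining frequencies, $\lambda/\lambda_j\to1$.

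Now change units: multiply all parameters $z$ by $\lambda_j$, and divide all norms by $\sigma(1/\lambda_j)$. Then $\sigma(z)=z^{-b}$, $z_-\to0$ and $z_1\to\infty$. Since $|\lambda\,\partial_\lambda[k'(1-k)]|\le1$, the three estimates give

$$\sqrt{P(z,z')}=\sqrt S\,e^{-z'}(1-e^{-z})+o(1),\tag{16}$$

uniformly in $z\le z_1$ and $z'\ge0$. The case $z'=0$ describes $B(z)$.

*The selected bandwidth.* Take $S=2/c_b$. We claim that, for each $C>1$ and all large $j$, no outcome in $\Omega_n$ and no $\chi\ge0$ give a minimizer $\hat z\in[1/C,C]$. Otherwise there is a sequence of outcomes and constants along which $\hat z\to z\in(0,\infty)$ and $\hat a\to a_*\in[0,\infty]$.

Suppose that $a_*=0$. By (2), the criterion at $\hat z$ is at least $(1-o(1))\sigma(z_-)$. Since $Q$ decreases in $z'$, the criterion at $z_-$ is at most

$$(1+\varepsilon)Q(z_-,z_-)+\hat a\sigma(z_-)=\Big(\sqrt{1-2(2/3)^\gamma+2^{-\gamma}}+o(1)\Big)\sigma(z_-).$$

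The square root is below one, which is a contradiction.

Suppose that $a_*>0$, and apply (13) to $\hat z$ and $z_1$. By Lemma 3 and (16), $Q^2(z_1,z')-Q^2(\hat z,z')$ is bounded. Thus (7) shows that $\Delta$ is bounded, and so $a_*<\infty$. Pass to a subsequence on which $z'$ converges in $[0,\infty]$.

If $z'\to0$, then $Q(z_1,z')\to\infty$. Hence $Q(z_1,z')-Q(\hat z,z')\to0$, contrary to (13). If $z'\to\infty$, then $Q(z_1,z')\to0$, again contrary to (13). So the limit of $z'$ is finite and positive, and $A(z_1)$ is bounded.

On the other hand, $A(z_1)\ge(1-a_*-o(1))\sigma(z_-)$. This forces $a_*\ge1$. Passing to the limit in (13) now gives the two inequalities excluded by Lemma 4. The claim is proved.

*The loss.* For $z<1/C$ we have $\sigma^2(z)>C^\gamma$. For $z>C$ we have $B^2(z)\ge S(1-e^{-C})^2-o(1)$. As $C$ is arbitrary, (4) shows that the loss is at least $S-o(1)$, uniformly in $\chi$. By (16), the oracle risk is at most the infimum in (14) plus $o(1)$. This proves (i).

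For (ii), take $S=2a^2/c_b$ and repeat the argument with $a_*=a$. □

The factor $2$ comes from the GL rule and is not inherent in the problem. To see this, let $\tilde z=\tilde h^m$ minimize over $\mathcal Z$ the criterion

$$\mathcal C(z)=4\int_{z_-}^z\int_{t/2}^t\|\dot Y_s\|_*^2\,ds\,dt+\frac{2^{\gamma+2}\|K'\|_2^2}{n^2z^\gamma}\sum_{i=1}^NX_i .$$

This is a form of the classical unbiased estimation of risk (cf. [14, 9]).

**Proposition 2.** *Under Assumption 1, $\|\hat f_{\tilde h}-f\|_2^2/R(z_0)\to1$ in probability.*

*Proof.* We have

$$4z\int_{z/2}^zG(2s)\,ds=\int2z\lambda k(1-k)\,d(\mu+\nu)=DB^2+(2^{\gamma+1}-1)\gamma\sigma^2 .$$

The second term of $\mathcal C$ is $(1+o(1))2^{\gamma+1}\sigma^2(z)$, with a factor that does not depend on $z$. By (3),

$$D\mathcal C=(1+o(1))DB^2-(1+o(1))\gamma\sigma^2 .$$

Integrate between $z_0$ and $\tilde z$, and use the monotonicity of $B$ and $\sigma$. The inequality $\mathcal C(\tilde z)\le\mathcal C(z_0)$ becomes

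$$B^2(\tilde z)+\sigma^2(\tilde z)\le(1+o(1))[B^2(z_0)+\sigma^2(z_0)].$$

Proposition 1 completes the proof. □

## 6. Discussion and conclusions

Under Assumption 1, the oversmoothing reported in [3] persists in the limit. For $f\in H^m$ it is removed by the penalty

$$\sqrt{\frac{2m}3}\;\frac{\|K'\|_2\big(2\sum_iX_i\big)^{1/2}}{nh^{3/2}},$$

since the proof of Theorem 1 uses only the convergence of $\hat a$. For $f\in C^{m-1}$, Theorem 4 shows that no calibration gives an oracle inequality with leading constant below $2$ and a remainder negligible against the oracle risk. For fixed $a>1$, the worst asymptotic inefficiency lies between $1.6\,a^{4m/(2m+3)}$ and $8a^{4m/(2m+3)}$. Its exact value remains open.

The results concern a fixed $f$ and convergence in probability. They do not cover compactly supported kernels, rules with two separately tuned constants, or the squared-norm rule of [8]. The support condition keeps the bias away from the points where the weight in $\|\cdot\|_*$ is not smooth. It excludes the particular test functions simulated in [3], whose supports reach the endpoints.

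## Appendix A: Proof of Proposition 1

Call a quantity *negligible* if it is $O(n^{-q})$ for every $q$. All bandwidths below lie between constant multiples of $n^{-1/2}$ and $n^{-\delta}$. Both $\sigma^2$ and $G$ are at least a constant multiple of $1/n$, so negligible errors can be absorbed in (3)–(5).

**The signal.** We have $\mathbb EY_s=e^{-sL}F$. Let each of $\varphi,\psi$ have the form $\lambda e^{-s\lambda}$ or $1-e^{-s\lambda}$, with its own value of $s$. We show that

$$\langle\varphi(L)F,\psi(L)F\rangle_*=(1+O(n^{-\delta/3}))\int\varphi\psi\,d\mu+\text{a negligible term}.\tag{17}$$

Outside any fixed neighbourhood of zero, the convolution kernels of $\varphi(L)$ and $\psi(L)$ are negligible. We may therefore replace the left side by $\int v^2\,\varphi(L)F_+\,\psi(L)F_+$.

Choose a real $v_1\in C_c^\infty$ equal to $1/v$ near the support of $F_+$. Then $LF_+=v_1U$ and $v_1^2v^2U=U$. Regard $\Phi=\varphi/\lambda$ and $\Psi=\psi/\lambda$ as functions of $\omega$. With $\omega_*=\omega+\xi_1+\xi_2+\xi_3$, the integral equals

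$$\frac1{(2\pi)^{4}}\int\hat U(\omega)\overline{\hat U(\omega_*)}\;\hat v_1(\xi_1)\widehat{v^2}(\xi_2)\hat v_1(\xi_3)\;\Phi(\omega+\xi_1)\Psi(\omega+\xi_1+\xi_2)\,d\xi\,d\omega .$$

Replacing the last two factors by $(\Phi\Psi)(\omega)$ gives exactly $\int\varphi\psi\,d\mu$. It remains to bound the error of this replacement.

Both $\Phi$ and $\Psi$ are at most $n^C(1+|\omega|)^{-m}$, and $(1+|\omega|)^{-m}\hat U$ is square-integrable. The transforms $\hat v_1$ and $\widehat{v^2}$ decay rapidly. By the Cauchy–Schwarz inequality in $\omega$, the region $\max_i|\xi_i|>n^{\delta/2}$ contributes negligibly to both integrals.

Next suppose that $\Phi$ or $\Psi$ equals $e^{-s\lambda}$, and consider the region $s\lambda(\omega)>C_1\log n$. There the shifts are $o(|\omega|)$. For any prescribed $q$, this region contributes $O(n^{-q})$ if $C_1$ is large enough.

On the remaining region, the logarithmic derivatives of $\Phi$ and $\Psi$ are $O(n^{-\delta}\log n)$. Every shift therefore changes them by a factor $1+o(n^{-\delta/3})$. In particular,

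$$(\Phi\Psi)(\omega)\,|\hat U(\omega)\hat U(\omega_*)|\le(\Phi\Psi|\hat U|^2)(\omega)+(\Phi\Psi|\hat U|^2)(\omega_*).$$

Integration proves (17).

**The noise.** Let $\Pi=\sum_i\delta_{X_i^2}$. For $\Theta\in\{K',K^{(m+1)}\}$, put

$$Z(x)=\frac1{\sqrt{nh}}\int\Big[\Theta\Big(\frac{x-u}h\Big)+\Theta\Big(\frac{x+u}h\Big)\Big]\big(\Pi(du)-ng(u)\,du\big).$$

With $s=h^m$, the centred parts of $Y_s$ and $\dot Y_s$ are deterministic multiples of these two processes. Let $\tilde Z$ be defined in the same way from $\tilde\Theta$ and $\tilde h$.

Put $\ell=n^{-\delta/2}$, and replace $\Theta(y/h)$ by zero for $|y|>\ell/2$. Do the same for $\tilde\Theta$. The change is negligible in every moment, uniformly in $x$. After it, $Z(x)$ depends only on the points of $\Pi$ within $\ell/2$ of $x$.

Apply the covariance formula for Poisson integrals. The points $u<\ell$ contribute $O(\ell)$. For the other points of the support of $g$, the reflected term vanishes and the kernel is supported in $(0,1)$. On that support the weight equals $2\sqrt u+O(\sqrt\ell)$. Hence

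$$\mathbb E\langle Z,\tilde Z\rangle_*=\frac{4M_3}{3\sqrt{h\tilde h}}\int\Theta(y/h)\,\tilde\Theta(y/\tilde h)\,dy+O(\sqrt\ell).\tag{18}$$

By Plancherel's theorem, the expected inner products of the centred parts are therefore

$$\int\varphi\psi\,d\nu+O(\sqrt\ell)\|\varphi\|_{L^2(\nu)}\|\psi\|_{L^2(\nu)}.$$

Here the multiplier is $e^{-s\lambda}$ for $Y_s$ and $-\lambda e^{-s\lambda}$ for $\dot Y_s$. Together with (17), this proves the assertions on $R$ and on $DR(s)=2s\,\mathbb E\langle Y_s-F,\dot Y_s\rangle_*$.

Since $g$ is bounded, the $j$th cumulant of $Z(x)$ is $O((nh)^{1-j/2})$ for $j\ge2$. So each moment of $Z(x)$ is bounded, uniformly in $x$, $h$ and $n$.

Cut $[0,1]$ into $\lfloor1/\ell\rfloor$ equal cells. Integrals over the even-numbered cells are independent, and so are those over the odd-numbered cells. For independent centred variables $V_i$ and $p\ge2$, the Marcinkiewicz–Zygmund inequality gives $\|\sum V_i\|_p^2\le C_p\sum\|V_i\|_p^2$, with norms in $L^p(\mathbb P)$. Thus, for every deterministic function $y$,

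$$\big\|\langle Z,\tilde Z\rangle_*-\mathbb E\langle Z,\tilde Z\rangle_*\big\|_p\le C_p\sqrt\ell,\qquad\big\|\langle Z,y\rangle_*\big\|_p\le C_p\sqrt\ell\,\|y\|_* .$$

By Markov's inequality, these two variables are at most $\ell^{1/4}$ and $\ell^{1/4}\|y\|_*$ in absolute value, except with negligible probability.

Take for $y$ the functions $\mathbb E\dot Y_s$, $\mathbb E\dot Y_t$ and $\mathbb EY_s-F$. Combined with (17) and (18), this gives (3) and (4) for fixed $s,t$, except with negligible probability. On the event $N\le n^2$, all quantities in (3) and (4) have derivatives in $s$ and $t$ bounded by a fixed power of $n$. A union bound over a sufficiently fine net of polynomial size makes the estimates uniform. □

## References

[1] Chaudhuri, P. and Marron, J. S. (2000). Scale space view of curve estimation. *The Annals of Statistics* **28** 408–428.

[2] Ćmiel, B. (2010). An adaptive wavelet shrinkage approach to the Spektor-Lord-Willis problem. *Journal of Multivariate Analysis* **101** 1458–1470.

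[3] Ćmiel, B., Szkutnik, Z. and Wojdyła, J. (2018). Asymptotic confidence bands in the Spektor-Lord-Willis problem via kernel estimation of intensity derivative. *Electronic Journal of Statistics* **12** 194–223.

[4] Doumic, M., Hoffmann, M., Reynaud-Bouret, P. and Rivoirard, V. (2012). Nonparametric estimation of the division rate of a size-structured population. *SIAM Journal on Numerical Analysis* **50** 925–950.

[5] Dudek, A. and Szkutnik, Z. (2008). Minimax unfolding of the spheres size distribution from linear sections. *Statistica Sinica* **18** 1063–1080.

[6] Goldenshluger, A. and Lepski, O. (2011). Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. *The Annals of Statistics* **39** 1608–1632.

[7] Härdle, W., Marron, J. S. and Wand, M. P. (1990). Bandwidth choice for density derivatives. *Journal of the Royal Statistical Society, Ser. B* **52** 223–232.

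[8] Lacour, C. and Massart, P. (2016). Minimal penalty for Goldenshluger-Lepski method. *Stochastic Processes and their Applications* **126** 3774–3789.

[9] Lacour, C., Massart, P. and Rivoirard, V. (2017). Estimator selection: a new method with applications to kernel density estimation. *Sankhyā A* **79** 298–335.

[10] Lord, G. W. and Willis, T. F. (1951). Calculation of air bubble distribution from results of a Rosiwal traverse of aerated concrete. *A.S.T.M. Bulletin* **56** 177–187.

[11] Marron, J. S. and Härdle, W. (1986). Random approximations to some measures of accuracy in nonparametric curve estimation. *Journal of Multivariate Analysis* **20** 91–113.

[12] Reynaud-Bouret, P., Rivoirard, V., Grammont, F. and Tuleau-Malot, C. (2014). Goodness-of-fit tests and nonparametric adaptive estimation for spike train analysis. *Journal of Mathematical Neuroscience* **4:3** 1–41.

[13] Spektor, A. G. (1950). Analysis of distribution of spherical particles in non-transparent structures. *Zavodskaja Laboratorija* **16** 173–177.

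[14] Stone, C. J. (1984). An asymptotically optimal window selection rule for kernel density estimates. *The Annals of Statistics* **12** 1285–1297.
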